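# LASSO-type estimation of change-points in arbitrary dimension: phase transition and limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint estimation of change-points and coefficients by penalized least squares, when the regressors are too numerous for the coefficients to be estimated consistently. For Gaussian regressors with arbitrary covariance and a general convex penalty, we prove a dichotomy. Outside boundary cases, either the break estimators have error $O_P(1)$ and converge to the minimizers of explicit random walks that depend on the penalty, or their error is of order $n$. For the LASSO with $p$ proportional to $n$, the second case occurs for every tuning rule of order $\sqrt n$. A ridge criterion with the same degrees of freedom on all segments is in the first case for every non-vanishing jump. The main tool is a leave-$k$-out formula that requires neither smoothness nor strong convexity of the penalty.

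## 1 Introduction

In a change-point regression, the coefficient vector switches at a few unknown times. Ciuperca (2011) proposed to estimate breaks and coefficients in one step, by minimizing a sum of LASSO-type criteria whose tuning parameter depends on the segment length. For a fixed number $p$ of regressors, she showed that the break estimators have error $O_P(1)$. Their limit law is that of least squares (Bai, 1997) and does not involve the penalty. She also showed that a Schwarz-type criterion finds the number $K$ of breaks. The method was designed for many regressors, and she recommends it in particular when $(K+1)p\ge n$. We determine what it does in that case.

Most later work concerns sparse models, in which the coefficients are estimated consistently. Lee et al. (2016), Leonardi and Bühlmann (2016) and Rinaldo et al. (2021) give rates. Xu et al. (2024) recover the classical limit laws. Without sparsity, Cho and Li (2025) locate a fixed jump within about $\sqrt p$ observations by covariance scanning. For $p$ proportional to $n$, Arpino et al. (2024) and Arpino and Venkataramanan (2026) describe message passing and sample-weighted estimators exactly, on the scale $n$. Qian et al. (2024) show that in-sample criteria can be misled by overfitting, and propose cross-fitting. These works give neither a sharp consistency condition for the penalized segmentation estimator nor its limit law when the coefficients cannot be estimated.

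Theorem 2 gives both, with no sparsity or eigenvalue assumption. It shows that the break can be found within a bounded number of observations even though no coefficient vector is estimated consistently, and that the penalty then enters the limit law. Theorem 3 shows that the inconsistent phase of the LASSO survives any change of the tuning function, and any passage to the residual sum of squares or to the true prediction error. Theorem 4 gives a ridge criterion which has no inconsistent phase and does not use the covariance.

Our analysis on the scale $n$ uses the convex Gaussian min-max theorem (Thrampoulidis et al., 2015), in the manner of Miolane and Montanari (2021) and Celentano et al. (2023). A limit law needs differences of the criterion with precision $o_P(1)$, which that theorem does not give. Leave-one-out expansions of this precision go back to El Karoui et al. (2013). They were developed for smooth, strongly convex or elastic-net penalties by Rahnama Rad and Maleki (2020), Auddy et al. (2024) and Bellec (2025). Lemma 4 proves such an expansion for general convex penalties and up to $o(n)$ observations, by a symmetry argument.

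We do not treat non-Gaussian regressors, non-convex penalties or the adaptive LASSO.

Section 2 gives the model. Section 3 studies LASSO-type estimators and Section 4 the ridge criterion. Section 5 contains a numerical example. The proofs are in the Appendix.

## 2 Model

With $l_0^0=0$ and $l^0_{K+1}=n$, we observe
$$Y_i=X_i'\phi_r^0+\varepsilon_i,\qquad i\in I_r^0=(l^0_{r-1},l^0_r],\quad r=1,\dots,K+1 .$$
The dimension $p$, the covariance $\Sigma$, the vectors $\phi_r^0$ and the penalty $J$ may depend on $n$. The matrix $\Sigma$ may be singular. We write $\|\cdot\|$ for the Euclidean norm and $\|\phi\|_\Sigma^2=\phi'\Sigma\phi$.

**(H1)** $K$ is fixed, $l_r^0/n\to\tau_r^0$, and $t_r=\tau_r^0-\tau_{r-1}^0>t_*$ for a given $t_*>0$.

**(H2)** The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$. The errors are i.i.d. and independent of the $X_i$, with a fixed atomless law of mean zero and variance $\sigma^2\in(0,\infty)$.

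**(H3)** The norms $\|\phi_r^0\|_\Sigma$ are bounded. The penalty $J:\mathbb R^p\to[0,\infty)$ is convex and coercive, $J(0)=0$, and
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ E\sup_\phi\frac{X_1'\phi/\sqrt n-AJ(\phi)}{1+\|\phi\|_\Sigma}=0. \tag{1}$$

Condition (1) says that the penalty is on a scale which prevents interpolation.

**Lemma 1.** *Condition (1) holds in each of the following cases:*

*(a) $J=n^{\gamma/2-1}\sum_k|\phi_k|^\gamma$ with $\gamma\ge1$, $p=O(n)$ and $\max_k\Sigma_{kk}\le1$;*

*(b) $J=\sqrt{\log(2p)/n}\,\|\phi\|_1$, with $p$ arbitrary and $\max_k\Sigma_{kk}\le1$;*

*(c) $J=\|\phi\|^2$, with $p$ arbitrary and $\operatorname{tr}\Sigma=O(n)$.*

The letters $c,C$ denote positive constants independent of $n$. Probability bounds are meant for large $n$.

## 3 LASSO-type estimators

### 3.1 Notations

For an interval $I$ and $\lambda>0$, let
$$L_{I,\lambda}(\phi)=\sum_{i\in I}(Y_i-X_i'\phi)^2+n\lambda J(\phi),\qquad F(I,\lambda)=\min_\phi L_{I,\lambda}(\phi),$$
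and let $\hat\phi_{I,\lambda}$ be a minimizer. Let $\lambda(\cdot)$ and $w(\cdot)$ be positive $C^1$ functions on $[t_*,1]$. They may depend on $n$ if they converge in $C^1$ to positive functions. The estimator $\hat l$ minimizes
$$S(l)=\sum_{r=1}^{K+1}w(|I_r|/n)\,F\big(I_r,\lambda(|I_r|/n)\big),\qquad I_r=(l_{r-1},l_r],$$
over the segmentations with all $|I_r|\ge t_*n$. Ciuperca's LASSO corresponds to $w=1$, $\lambda(t)=c\sqrt t$ and $J=\|\phi\|_1/\sqrt n$.

Suppose that an interval contains $na_r$ observations of regime $r$. For $\xi\sim\mathcal N(0,\Sigma)$, define the auxiliary criterion
$$\mathcal A(\phi)=\Big(\varrho(\phi)-\frac{\xi'\phi}{\sqrt n}\Big)_+^2+\lambda J(\phi),\qquad \varrho(\phi)^2=\sum_ra_r\big(\sigma^2+\|\phi-\phi_r^0\|_\Sigma^2\big), \tag{2}$$
and let $\phi^*$ be a minimizer. Below, $t=\sum_ra_r\in[t_*,1]$, the number $\lambda$ stays in a compact subset of $(0,\infty)$, and $\Gamma$ is any function that is 1-Lipschitz for $\|\cdot\|_\Sigma$. Constants are uniform in $a,\lambda,\Gamma$.

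### 3.2 Asymptotic behavior

The first two lemmas show that the auxiliary problem is stable and that it describes the real one.

**Lemma 2.** *Under (H1)–(H3), the following hold on a set of values of $\xi$ of probability at least $1-Ce^{-cn}$.*

*(i) $\|\phi^*\|_\Sigma+J(\phi^*)\le C$ and $\varrho(\phi^*)-\xi'\phi^*/\sqrt n\ge c$.*

*(ii) If $\delta\le1$ and $\mathcal A(\phi)\le\min\mathcal A+\delta$, then $\|\phi-\phi^*\|_\Sigma+|J(\phi)-J(\phi^*)|\le C\sqrt\delta$.*

*(iii) Changing $a$, $\lambda$ or the $\phi_r^0$ (in $\|\cdot\|_\Sigma$) by $\delta\le 1$ changes $\min\mathcal A$, $J(\phi^*)$ and $\Gamma(\phi^*)$ by at most $C\sqrt\delta$.*

*Moreover, for every $\epsilon>0$, each of these three quantities is within $\epsilon$ of its median with probability at least $1-Ce^{-c(\epsilon)n}$.*

Say that $(I,\lambda,\Gamma)$ is *$(\epsilon,\delta)$-typical* if two properties hold. First, $F(I,\lambda)/n$ is within $\epsilon$ of the median of $\min\mathcal A$. Second, whenever $L_{I,\lambda}(\phi)\le F(I,\lambda)+\delta n$, the values $J(\phi)$ and $\Gamma(\phi)$ are within $\epsilon$ of the medians of $J(\phi^*)$ and $\Gamma(\phi^*)$.

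**Lemma 3.** *Under (H1)–(H3), for every $\epsilon>0$ there is $\delta>0$ with the following properties.*

*(i) Suppose that $I$ lies in one true segment and that $\big||I|^{-1}\sum_I\varepsilon_i^2-\sigma^2\big|\le\delta$. Given the errors, $(I,\lambda,\Gamma)$ is $(\epsilon,\delta)$-typical with probability at least $1-Ce^{-cn}$.*

*(ii) For any prescribed $\lambda_I,\Gamma_I$, with probability tending to one, all $(I,\lambda_I,\Gamma_I)$ with $|I|\ge t_*n$ are $(\epsilon,\delta)$-typical.*

Let $\phi_r^*$ minimize (2) for a pure segment of regime $r$, with length $t_r$ and tuning $\lambda(t_r)$. Use independent copies of $\xi$ for different $r$.

**(H4)** The following converge in probability to constants: $\min\mathcal A$, for each $(a,\lambda)$; the values $J(\phi_r^*)$; and the $\Sigma$-inner products among all the $\phi_r^*$ and $\phi_s^0$.

This assumption only names the limits. By Lemma 2 and its proof, every subsequence has a further subsequence along which it holds.

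Denote the first two limits by $f(a,\lambda)$ and $J_r$, and let $f_r$ be the value of $f$ for the $r$th true segment. Define $R_{rs}$, $\omega_r>0$, $\varpi_r$ and $c_r$ by
$$R_{rs}=\sigma^2+\lim\|\phi_r^*-\phi_s^0\|_\Sigma^2,\qquad f_r=t_r\omega_r^2R_{rr}+\lambda(t_r)J_r,$$
$$\varpi_r=w(t_r)\omega_r,\qquad c_r=w(t_r)\lambda'(t_r)J_r+w'(t_r)f_r .$$
Thus $R_{rs}$ is the error made by the fit of segment $r$ in predicting regime $s$. The number $\omega_r^2$ is the ratio of training error to prediction error.

The next lemma is the key step. Adding observations to a segment increases its criterion by $\omega_r$ times their squared prediction errors, whatever their responses are.

**Lemma 4 (leave-$k$-out formula).** *Assume (H1)–(H4). Let $D\subset I_r^0$ be an interval, and condition on errors such that*
$$|I_r^0\setminus D|\le\delta n,\qquad \Big||D|^{-1}\sum_D\varepsilon_i^2-\sigma^2\Big|\le\delta,\qquad|\lambda-\lambda(t_r)|\le\delta .$$
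*Put $L=L_{D,\lambda}$ and $\hat\phi=\hat\phi_{D,\lambda}$. Let $\mathbf Z$ have $j$ new independent $\mathcal N(0,\Sigma)$ rows. For $M>0$ and $k\ge j$, put*
$$G_j(y)=\min_\phi\big\{L(\phi)+\|y-\mathbf Z(\phi-\hat\phi)\|^2\big\}-L(\hat\phi),\qquad E_{j,k}=\sup_{\|y\|^2\le Mk}\big|G_j(y)-\omega_r\|y\|^2\big| .$$

*(i) For all $\epsilon,M>0$ there are $\delta,c,C>0$ such that $P(E_{j,k}>\epsilon k)\le Ce^{-ck}$ for $j\le k\le\delta n$.*

*(ii) If $j,k,M$ are fixed and $\delta=\delta_n\to0$, then $E_{j,k}\to0$ in probability.*

For break fractions $\tau$, let $a^r(\tau)$ list the lengths of the intersections of $(\tau_{r-1},\tau_r]$ with the true regimes. Put
$$\mathcal S(\tau)=\sum_rw(\tau_r-\tau_{r-1})\,f\big(a^r(\tau),\lambda(\tau_r-\tau_{r-1})\big).$$

**Theorem 1.** *Under (H1)–(H4), $\mathcal S$ is continuous and $\sup_l|S(l)/n-\mathcal S(l/n)|\to0$ in probability. The supremum is over all admissible segmentations, with any number of breaks. In particular, the distance from $\hat l/n$ to the set of minimizers of $\mathcal S$ with $K$ breaks tends to zero in probability.*

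We now describe the limit law. Fix $r\le K$. For $s\in\{r,r+1\}$, let $(U,V)$ be centered Gaussian and independent of an error $\varepsilon$. Its covariance is the limiting $\Sigma$-Gram matrix of $(\phi_r^*-\phi_s^0,\ \phi_{r+1}^*-\phi_s^0)$. Let $\zeta_1^s,\zeta_2^s,\dots$ be independent copies of
$$\varpi_r(\varepsilon+U)^2-\varpi_{r+1}(\varepsilon+V)^2+c_r-c_{r+1}.$$
Define a two-sided random walk with independent sides by $Z_0^{(r)}=0$ and
$$Z_j^{(r)}=\sum_{i\le j}\zeta_i^{r+1},\qquad Z_{-j}^{(r)}=-\sum_{i\le j}\zeta_i^{r},\qquad j\ge1 .$$
The walks for different $r$ are independent. With $M_{rs}=\varpi_rR_{rs}+c_r$, the two drifts are
$$D_r^+=M_{r,r+1}-M_{r+1,r+1},\qquad D_r^-=M_{r+1,r}-M_{r,r}.$$

**Theorem 2.** *Under (H1)–(H4), as $x\to0$,*
$$\mathcal S(\tau^0+x)-\mathcal S(\tau^0)=\sum_r\big(D_r^+x_r^++D_r^-x_r^-\big)+o(\|x\|). \tag{3}$$

*(i) If $\tau^0$ is the unique minimizer of $\mathcal S$ and all $D_r^\pm>0$, then $\hat l-l^0=O_P(1)$ and*
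$$(\hat l_r-l_r^0)_{r\le K}\ \xrightarrow{\ \mathcal L\ }\ \Big(\operatorname*{arg\,min}_{j\in\mathbb Z}Z_j^{(r)}\Big)_{r\le K}.$$

*(ii) If $\tau^0$ does not minimize $\mathcal S$, in particular if some $D_r^\pm<0$, then $P(\max_r|\hat l_r-l_r^0|\ge cn)\to1$ for some $c>0$.*

*(iii) For any break estimator with error $O_P(1)$, the penalized fits on the estimated and the true segments differ by $o_P(1)$ in $\|\cdot\|_\Sigma$.*

The only case left open is the boundary, where $\tau^0$ is a minimizer but is tied with another one or has a zero drift.

**Remark 1.** The classical law is a special case. Take the setting of Lemma 1(b) with $p\to\infty$, $w=1$ and $\lambda(t)\ge3\sigma\sqrt t$. Suppose that $\|\phi_r^0\|_1=o(\sqrt{n/\log p})$ and that the jumps do not vanish in $\|\cdot\|_\Sigma$. With probability tending to one, $\xi'\phi/\sqrt n\le\sqrt2J(\phi)$ for all $\phi$. With $b=\sigma\sqrt t$, this gives
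$$\mathcal A\ge2b\varrho-b^2+(3-2\sqrt2)\,bJ .$$
On a pure segment $\mathcal A(\phi_r^0)\to b^2$, so $\omega_r=1$, $R_{rr}=\sigma^2$ and $c_r=0$. On a mixed segment $f>b^2$. Hence (i) applies and gives the least squares limit law, with no eigenvalue condition.

One may hope to avoid case (ii) by tuning the LASSO differently, or by scoring its fit differently. Let $\hat\phi_I=\hat\phi_{I,\lambda(|I|/n)}$. Let $\mathrm{RSS}_I$ be its residual sum of squares, and let $P_I=\varrho(\hat\phi_I)^2/t$ be its prediction error, the target of cross-validation. Consider any segment cost
$$n\,\Psi\big(|I|/n,\ \mathrm{RSS}_I/n,\ J(\hat\phi_I),\ P_I\big), \tag{4}$$
where $\Psi$ is continuous, and $C^1$ in its last three arguments. Call the cost *responsive* if, on pure noise segments of every length, the limit of $\Psi$ has a nonzero derivative in $\sigma^2$. The penalized minimum, the residual sum of squares and the prediction error are responsive. They remain so after multiplication by any $w(t)>0$ and addition of any continuous function of $t$.

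**Theorem 3.** *Assume (H2). Let $K=1$, $\Sigma=\mathrm{Id}$, $p/n\to d\in(0,\infty)$ and $J=\|\phi\|_1/\sqrt n$. Take any positive continuous $\lambda(\cdot)$, any responsive cost (4) and any $u\in(t_*,1/2)$. There is $x>0$ such that, for every small enough $s>0$, there are $\tau^0\in\{u,1/2\}$ and $\Delta_0,c>0$ with the following property.*

*If $\phi_1^0$ has $\lfloor sn\rfloor$ coordinates equal to $x/\sqrt n$ and the others zero, and if $\|\phi_2^0-\phi_1^0\|\le\Delta_0$, then the minimizer $\hat l$ of the total cost satisfies $P(|\hat l-l^0|\ge cn)\to1$.*

The bound $\Delta_0$ does not shrink with $n$. The ratio $p/n$ and the fraction of nonzero coefficients can be arbitrarily small. The functions $\lambda$ and $\Psi$ may be chosen knowing $\sigma$ and $d$.

### 3.3 Choice of the number of change-points

Suppose that $1/t_*$ is not an integer. Let $\hat s_k$ and $s_k$ be the minima of $S/n$ and $\mathcal S$ over admissible segmentations with $k$ breaks. Theorem 1 and Lemma 2(i) give $\hat s_k\to s_k>0$, and hence the following.

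**Corollary 1.** *Assume (H1)–(H4) and that a single $k^*$ minimizes $s_k$. For every $B_n=o(n)$, the minimizer of $n\log\hat s_k+kB_n$ equals $k^*$ with probability tending to one.*

In this situation the sequence $B_n$ of Ciuperca's criterion has no asymptotic effect, and the criterion is consistent exactly when $k^*=K$.

## 4 Ridge estimator with constant degrees of freedom

Theorem 3 has no analogue for the quadratic penalty, provided that all segments are given the same effective number of parameters. Matching degrees of freedom across sample sizes appears, for subsampled ridge predictors, in Patil and Du (2023).

### 4.1 Notations

Choose $\kappa>0$ such that $q_n=n^{-1}\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}$ satisfies $\limsup q_n<t_*$. Any $\kappa>\limsup\operatorname{tr}\Sigma/(nt_*)$ will do. Let $\mathbf X$ be the full design matrix. Let $\hat\lambda$ be the smallest positive multiple of $n^{-1/4}$ with $\operatorname{tr}(\mathbf X\mathbf X'+n\hat\lambda)^{-1}\le1/\kappa$, and put $\hat q=1-\hat\lambda/\kappa$. The criterion is
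$$S^{\mathrm{df}}(l)=\sum_r|I_r|\,\min_\phi\Big\{\frac{1}{|I_r|-n\hat q}\sum_{i\in I_r}(Y_i-X_i'\phi)^2+\kappa\|\phi\|^2\Big\}.$$
This is $S$ with $J=\|\phi\|^2$, $\lambda(t)=\kappa(t-\hat q)$ and $w(t)=t/(t-\hat q)$. With $\delta_r=\phi_{r+1}^0-\phi_r^0$, put
$$\Delta_r^2=\delta_r'\Sigma(\Sigma+\kappa)^{-1}\Sigma\,\delta_r .$$

### 4.2 Asymptotic behavior

**Theorem 4.** *Assume (H1), (H2) and $\operatorname{tr}\Sigma=O(n)$. Suppose that $\|\phi_r^0\|+\|\phi_r^0\|_\Sigma$ is bounded and that $\liminf\|\delta_r\|_\Sigma>0$ for every $r$. Then $\liminf\Delta_r>0$, and the following hold.*

*(i) The minimizer of $S^{\mathrm{df}}$ with $K$ breaks has error $O_P(1)$. Along subsequences on which $q_n$ and the $\Delta_r$ converge and (H4) holds, its limit law is that of Theorem 2(i), with $\varpi_r=1$ and $D_r^\pm=\lim\Delta_r^2$.*

*(ii) If $0<b<t_*^2\liminf\min_r\Delta_r^2/4$, then minimizing $S^{\mathrm{df}}+bnk$ over the number $k$ of breaks and their positions gives $k=K$ with probability tending to one.*

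By Theorem 2(iii), a LASSO fitted on the resulting segments is asymptotically equivalent, in $\|\cdot\|_\Sigma$, to the LASSO with known breaks.

## 5 Numerical example

Take $p=n$, $\Sigma=\mathrm{Id}$, $\sigma=1$ and one break at $n/4$. All coefficients are zero, except that the first one jumps to $\Delta$. Use $w=1$ and the penalty $2\sqrt{|I|}\,\|\phi\|_1$, so that $\lambda(t)=2\sqrt t$. The following rounded values solve equations (11) of the Appendix. They do not come from simulation.

| segment | $t_r$ | $\omega_r$ | $R_{rr}$ | $c_r$ | $M_{rr}$ |
|---|---|---|---|---|---|
| 1 | 1/4 | 0.576 | 1.156 | 0.193 | 0.858 |
| 2 | 3/4 | 0.736 | 1.116 | 0.132 | 0.953 |

Here $R_{12}=R_{11}+\Delta^2$ and $R_{21}=R_{22}+\Delta^2$. Hence
$$D^+\approx0.576\,\Delta^2-0.095,\qquad D^-\approx0.736\,\Delta^2+0.095 .$$
With $p$ fixed, both drifts would equal $\Delta^2$. With $p=n$, every jump smaller than about $0.4$ is mislocated by a number of observations proportional to $n$. The criterion of Section 4, with $t_*=1/5$ and $\kappa=9$, has both drifts equal to $\Delta^2/10$. It has error $O_P(1)$ for every $\Delta\ne0$.

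## 6 Appendix

Write $X_i=\Sigma^{1/2}\tilde X_i$ and pass to the variable $v=\Sigma^{1/2}\phi$, with penalty $\min\{J(\phi):\Sigma^{1/2}\phi=v\}$. This preserves the assumptions. We therefore take $\Sigma=\mathrm{Id}$, except in the proofs of Lemma 1 and Theorem 4.

### 6.1 Proofs of lemmas

**Proof of Lemma 1.** Write $X_1=\Sigma^{1/2}h$ with $h$ standard Gaussian, and let $\mathcal K=\{v:\|\Sigma^{1/2}v\|_\infty\le B\}$. Then
$$X_1'\phi-B\|\phi\|_1\le\operatorname{dist}(h,\mathcal K)\,\|\phi\|_\Sigma .$$
Talagrand's (1996) transport inequality gives $E\operatorname{dist}(h,\mathcal K)^2\le-2\log P(h\in\mathcal K)$.

For (a) with $\gamma=1$, take $B=A$. Šidák's (1967) inequality gives $P(h\in\mathcal K)\ge P(|\mathcal N(0,1)|\le A)^p$, and (1) follows. For $\gamma>1$, combine this with $\|\phi\|_1/\sqrt n\le bp/n+b^{1-\gamma}J(\phi)$, where $b=A^{-2}$. For (b), take $B=2\sqrt{\log(2p)}$, so that $P(h\in\mathcal K)\ge1/2$. For (c), the numerator in (1) is at most $\|X_1\|^2/(4An)$. ∎

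**Proof of Lemma 2.** The supremum in (1) is an $n^{-1/2}$-Lipschitz function of the Gaussian vector. So for each $\eta>0$ there is $A_\eta$ such that, with probability at least $1-e^{-cn}$,
$$\xi'\phi/\sqrt n\le\eta(1+\|\phi\|)+A_\eta J(\phi)\quad\text{for all }\phi. \tag{5}$$
We use two values of $\eta$, and call $\mathcal G$ the set on which both inequalities hold.

Put $\bar\phi=\sum_ra_r\phi_r^0/t$. Then $\varrho^2=t(\bar\sigma^2+\|\phi-\bar\phi\|^2)$ with $\sigma\le\bar\sigma\le C$. Let $B(\phi)=(\varrho(\phi)-\xi'\phi/\sqrt n)_+$ and $\beta=B(\phi^*)$.

(i) On $\{\mathcal A\le\mathcal A(0)+1\}$, both $J$ and $B$ are bounded. Then (5) with $\eta=\sqrt{t_*}/2$ bounds $\|\phi\|$. The right derivative of $s\mapsto\mathcal A((1-s)\phi^*)$ at zero is nonnegative, and $J((1-s)\phi^*)\le(1-s)J(\phi^*)$. Hence $J(\phi^*)\le C\beta$. A second use of (5), with $\eta$ small, gives $\beta\ge\sigma\sqrt{t_*}/2-CA_\eta\beta$. Thus $\beta\ge c$.

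(ii) We have
$$\mathcal A\ge\big[2\beta(\varrho-\xi'\phi/\sqrt n)-\beta^2+\lambda J\big]+(B-\beta)^2,$$
with equality at $\phi^*$. The bracket has the same subdifferential at $\phi^*$ as $\mathcal A$, so it is minimal there. It is uniformly strongly convex on bounded sets, because $\varrho$ is. On the sublevel set, therefore,
$$\mathcal A(\phi)-\min\mathcal A\ge c\|\phi-\phi^*\|^2+(B(\phi)-\beta)^2 .$$
The bound for $J$ follows from $\lambda J=\mathcal A-B^2$.

(iii) On the sublevel sets above, the stated perturbations change $\mathcal A$ by $O(\delta)$. Each minimizer is thus within $O(\delta)$ of optimal for the other problem, and (ii) applies.

The same argument applies when $\xi$ moves by $\delta\sqrt n$ within $\mathcal G$. For each of the three quantities $Q$, the sets $\mathcal G\cap\{Q\le\operatorname{med}Q\}$ and $\mathcal G\cap\{Q\ge\operatorname{med}Q\}$ have probability at least $1/3$. By Gaussian concentration, their $\delta\sqrt n$-neighborhoods have probability at least $1-Ce^{-c\delta^2n}$. This proves the last claim. Applied to a pair of copies of $\xi$, the argument also shows that $\langle\phi_r^*,\phi_s^*\rangle$ concentrates. ∎

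**Proof of Lemma 3.** We use Theorem 3 of Thrampoulidis et al. (2015), which is based on Gordon's comparison inequality. Let $\mathbf G,g,h$ have i.i.d. standard Gaussian entries, let $\mathcal C,\mathcal D$ be compact, and let $\psi$ be continuous. Put
$$\Phi=\min_{v\in\mathcal C}\max_{z\in\mathcal D}\{z'\mathbf Gv+\psi(v,z)\},\qquad\tilde\Phi=\min_{v\in\mathcal C}\max_{z\in\mathcal D}\{\|v\|g'z+\|z\|h'v+\psi(v,z)\}.$$
Then $P(\Phi<x)\le2P(\tilde\Phi\le x)$. If the sets are convex and $\psi$ is convex-concave, then also $P(\Phi>x)\le2P(\tilde\Phi\ge x)$.

(i) Put $N=|I|$ and $v=\phi-\bar\phi$. Suppose, slightly more generally, that the residual vector is $e-\mathbf Xv$, where $e$ is fixed and $|\|e\|^2/N-\bar\sigma^2|\le\delta$. Write
$$\|e-\mathbf Xv\|^2/n=\max_z\{2z'(e-\mathbf Xv)/\sqrt n-\|z\|^2\},$$
and let $\mathcal D$ be a ball whose radius tends to infinity. The comparison criterion is
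$$\tilde{\mathcal A}(\phi)=\Big(\frac{\big\|e+\|v\|g\big\|-\xi'v}{\sqrt n}\Big)_+^2+\lambda J(\phi).$$
With probability at least $1-Ce^{-cn}$, we have $|\tilde{\mathcal A}^{1/2}-\mathcal A^{1/2}|\le C\delta(1+\|\phi\|)$ for all $\phi$.

Let $m$ be the median of $\min\mathcal A$, and let $\mathcal B$ be a large fixed ball. Let $\mathcal C$ consist of the boundary of $\mathcal B$ and of the points of $\mathcal B$ at which $J$ or $\Gamma$ is at least $\epsilon$ from the corresponding median. Take $\delta_1=c\epsilon^2$ and $\delta\ll\delta_1$. Lemma 2 and the comparison theorem give, with probability at least $1-Ce^{-cn}$,
$$\big|\min_{\mathcal B}L/n-m\big|\le\delta_1,\qquad\min_{\mathcal C}L/n\ge m+3\delta_1 .$$
By convexity, $\{L\le F+\delta_1n\}\subset\mathcal B\setminus\mathcal C$. This proves (i).

(ii) On a general interval the residual vector is $e-\mathbf Xv$, with $e_i=\varepsilon_i+X_i'(\phi^0_{r(i)}-\bar\phi)$. Split $\mathbf X=(\mathbf X_1,\mathbf X_2)$ along the span of the $\phi_r^0$ and its orthogonal complement. Let $\tilde{\mathbf X}_1$ be an independent copy of $\mathbf X_1$.

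The vectors $\phi^0_{r(i)}-\bar\phi$ sum to zero over $I$. By the law of large numbers, both $(e,\mathbf X_1)$ and $(e,\tilde{\mathbf X}_1)$ therefore have Gram matrix $N\operatorname{diag}(\bar\sigma^2,\mathrm{Id})+o_P(n)$, uniformly in $I$. So there is an orthogonal matrix $O$, depending only on these two matrices, with
$$\|O(e,\mathbf X_1)-(e,\tilde{\mathbf X}_1)\|=o_P(\sqrt n).$$

The design $(\tilde{\mathbf X}_1,O\mathbf X_2)$ is standard Gaussian and independent of $e$. Its criterion $L^\circ$ satisfies $|\sqrt L-\sqrt{L^\circ}|\le o_P(\sqrt n)(1+\|\phi\|)$. Apply the proof of (i) to $L^\circ$, with a union bound over the intervals. By convexity, $\{L\le\min L+\delta n/2\}$ is contained in the bounded set $\{L^\circ\le\min L^\circ+\delta n\}$, and the two minima differ by $o_P(n)$. ∎

**Proof of Lemma 4.** Put $\omega=\omega_r$, $R=R_{rr}$, $N=|D|$ and $e=(\varepsilon_i)_{i\in D}$. Write $U\approx V$ if both of the following hold:

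- for each $\epsilon>0$, we have $P(|U-V|>\epsilon)\le Ce^{-ck}$ for $k\le\delta n$, once $\delta$ is small;
- $U-V\to0$ in probability when $k$ is fixed and $\delta_n\to0$.

*Step 1: $G_j$ is almost radial.* Fix $\eta>0$. By Lemma 3(i), for small $\delta_1$ and $\delta$, the convex set $\mathcal N=\{L\le L(\hat\phi)+\delta_1n\}$ lies in an arbitrarily thin spherical shell of bounded radius. The parallelogram law, applied to two of its points and their midpoint, then bounds its diameter. Together with Lemma 2(iii), this gives, with probability at least $1-Ce^{-cn}$,
$$\operatorname{diam}\mathcal N\le\eta,\qquad|\sigma^2+\|\hat\phi-\phi_r^0\|^2-R|\le\eta,\qquad|\mathrm{RSS}_D/N-\omega^2R|\le\eta. \tag{6}$$

Restrict the minimum defining $G_j$ to $\mathcal N$. This changes nothing when $\|y\|^2\le\delta_1n$, which covers all the arguments used below if $\delta\ll\delta_1$.

The function $G_j$ is the Moreau envelope of a convex function. So it is convex, with 2-Lipschitz gradient $2z(y)$. Here $z(y)=y-\mathbf Z(\phi^+-\hat\phi)$ is the residual at a minimizer $\phi^+$. Also $0\le G_j(y)\le\|y\|^2$. Let $g(s)$ be the expectation of $G_1(s)$ over $\mathbf Z$. Then $g$ is even and convex, $g(0)=g'(0)=0$, and $g'$ is 2-Lipschitz.

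Condition on the data in $D$. The law of $G_j(y)$ depends only on $\|y\|$. For $y=(s,0,\dots,0)$, we can either drop the last $j-1$ rows or insert the minimizer for the first row. This gives
$$g(s)\le EG_j(y)\le g(s)+\eta^2j .$$
Next, $\sqrt{G_j(y)}$ is a minimum of Euclidean norms. It is 1-Lipschitz in $y$ and $\eta$-Lipschitz in $\mathbf Z$. Take a net of mesh $\epsilon\sqrt k$ in the ball $\|y\|^2\le Mk$. For $2\eta\le\epsilon\le\sqrt M$, Gaussian concentration yields
$$P\Big(\sup_{\|y\|^2\le Mk}\big|\sqrt{G_j(y)}-\sqrt{g(\|y\|)}\big|>4\epsilon\sqrt k\Big)\le2(3\sqrt M/\epsilon)^k\,e^{-\epsilon^2k/(2\eta^2)} .$$

If two functions with 2-Lipschitz gradients differ by at most $\epsilon k$ on a ball, their gradients differ by at most $C\sqrt{\epsilon k}$ at distance $\sqrt{\epsilon k}$ or more from its boundary. Since $\eta$ and $M$ are arbitrary,
$$\sup_{\|y\|^2\le Mk}\frac{|G_j(y)-g(\|y\|)|}{k}\approx0,\qquad\sup_{\|y\|^2\le Mk}\frac{\big|\|z(y)\|-g'(\|y\|)/2\big|}{\sqrt k}\approx0. \tag{7}$$
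It remains to identify $g$.

*Step 2: residuals of artificial Gaussian observations.* Take $j=k$, an independent $\tilde e\sim\mathcal N(0,\sigma^2\mathrm{Id}_k)$, and $y=\tilde e-\mathbf Z(\hat\phi-\phi_r^0)$. Given $D$, the vector $y$ is isotropic Gaussian. By (6) and (7), $z=z(y)$ satisfies
$$\|z\|/\sqrt k\approx g'(\sqrt R\,\chi_k)/(2\sqrt k), \tag{8}$$
where $\chi_k$ is a chi variable with $k$ degrees of freedom, independent of $D$.

We now compute the law of $z$ in another way. It is the last block of the residual vector $\rho^+$ of a homogeneous sample of size $N+k$, with errors $e^+=(e,\tilde e)$. Let $\rho$ be the residual vector on $D$. Decompose orthogonally
$$\rho=\alpha e+\rho_\perp,\qquad\rho^+=\alpha^+e^++\rho^+_\perp .$$
Since $L(\phi)-L(\hat\phi)\ge\|\mathbf X_D(\phi-\hat\phi)\|^2$, we have $\|\rho^+-(\rho,0)\|^2\le G_k(y)\le\|y\|^2$. As $k\le\delta n$, it follows that $\alpha^+\approx\alpha$ and $\|\rho_\perp^+\|/\sqrt N\approx\|\rho_\perp\|/\sqrt N$.

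An orthogonal map of $\mathbb R^{N+k}$ that fixes $e^+$ preserves the law of the design. Applying it to the design applies it to $\rho^+$, because the residual vector is unique. Hence $\rho^+$ has the law of
$$\alpha^+e^++\|\rho_\perp^+\|\,Ph/\|Ph\| ,$$
where $P$ projects orthogonally to $e^+$, and $h$ is standard Gaussian and independent of everything else. The last block $z^\circ$ of this vector satisfies
$$k^{-1/2}\big\|z^\circ-\alpha\tilde e-N^{-1/2}\|\rho_\perp\|\,h_{\rm last}\big\|\approx0 .$$
Given $D$, the vector $\alpha\tilde e+N^{-1/2}\|\rho_\perp\|h_{\rm last}$ is isotropic Gaussian. Its variance is $\alpha^2\sigma^2+\|\rho_\perp\|^2/N\approx\mathrm{RSS}_D/N\approx\omega^2R$. So, for another chi variable $\chi_k'$,
$$\|z\|\overset{\mathcal L}{=}\|z^\circ\|,\qquad\|z^\circ\|/\sqrt k\approx\omega\sqrt R\,\chi_k'/\sqrt k. \tag{9}$$

*Step 3: proof of (i).* Chi variables concentrate. Thus (8) and (9), with $m$ in place of $k$, show that
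$$\big|g'(\sqrt{Rm})/2-\omega\sqrt{Rm}\big|\le\epsilon\sqrt m$$
except with probability $Ce^{-cm}$. Take the union over $\epsilon^2k\le m\le Mk/R+1$, decreasing $\delta$ if necessary. Since $g'$ is 2-Lipschitz and $g'(0)=0$, for large $k$ we get $|g'(s)-2\omega s|\le C\epsilon\sqrt k$ on $[0,\sqrt{Mk}]$. Integrate and use (7). Bounded $k$ are absorbed in the constant $C$.

*Step 4: proof of (ii).* The random functions $g'/2$ are nondecreasing, 1-Lipschitz and zero at zero. They are therefore tight for locally uniform convergence. Let $\psi$ be a limit in law. By (8) and (9), for every $k$,
$$\psi(\sqrt R\,\chi_k)\overset{\mathcal L}{=}\omega\sqrt R\,\chi_k ,$$
where $\chi_k$ is independent of $\psi$.

Fix $s>0$ and put $T=\sup\{x\ge0:\psi(\sqrt Rx)\le\omega\sqrt Rs\}$. Then $P(\chi_k>T)=P(\chi_k>s)$ for every $k$. Recall that
$$P(\chi_{2m}>x)=e^{-x^2/2}\sum_{i<m}(x^2/2)^i/i! .$$
Taking $k=2,4,6$ gives $E[e^{-T^2/2}T^{2i}]=e^{-s^2/2}s^{2i}$ for $i=0,1,2$, where the integrand is zero if $T=\infty$. Hence $E[e^{-T^2/2}(T^2-s^2)^2]=0$, so $T\in\{s,\infty\}$. The identity for $i=0$ then forces $T=s$ almost surely.

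Therefore $\psi(x)=\omega x$, and $g(x)\to\omega x^2$ locally uniformly in probability. With (7), this proves (ii). ∎

### 6.2 Proofs of theorems

**Proof of Theorem 1.** By Lemma 2, the medians of $\min\mathcal A$ are asymptotically equicontinuous in $(a,\lambda)$. By (H4), they converge uniformly to $f$, which is continuous. Apply Lemma 3(ii). ∎

**Proof of Theorem 2.** *Step 1: local expansion.* Let $k\in\mathbb Z^K$ with $|k|=\sum_r|k_r|\le\delta n$. Let $I$ be the $r$th segment of $l^0+k$. Put $D=I\cap I_r^0$, $\lambda=\lambda(|I|/n)$ and $\lambda^0=\lambda(|I_r^0|/n)$. Then
$$F(I,\lambda)-F(I_r^0,\lambda^0)=[F(I,\lambda)-F(D,\lambda)]-[F(I_r^0,\lambda^0)-F(D,\lambda^0)]+[F(D,\lambda)-F(D,\lambda^0)].$$

The first two brackets have the form $G_j(y)$, with $j\le|k|$ and with $y$ the vector of prediction errors. Lemma 4 is uniform in $y$, so it applies although $y$ depends on the new rows. The last bracket lies between $n(\lambda-\lambda^0)J(\hat\phi_{D,\lambda})$ and $n(\lambda-\lambda^0)J(\hat\phi_{D,\lambda^0})$. Both values of $J$ are close to $J_r$, by Lemma 3. The change of weight adds $w'(t_r)f_r(|I|-|I_r^0|)+O(\epsilon|k|)$.

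Thus segment $r$ contributes to $S(l^0+k)-S(l^0)$ the amount
$$\sum_{i\in I\setminus D}\big\{\varpi_r(Y_i-X_i'\hat\phi_{D,\lambda})^2+c_r\big\}-\sum_{i\in I_r^0\setminus D}\big\{\varpi_r(Y_i-X_i'\hat\phi_{D,\lambda^0})^2+c_r\big\}+O(\epsilon|k|). \tag{10}$$
This holds outside an event of conditional probability $Ce^{-c|k|}$. It requires that the errors satisfy the hypothesis of Lemma 4 and that both sums of squares are at most $M|k|$.

*Step 2: rate.* Fix $\eta>0$. By the strong law of large numbers, there is $k_0$ such that the following holds with probability at least $1-\eta$, simultaneously for $k_0\le|k|\le\delta n$. The hypothesis of Lemma 4 on the errors is satisfied, and each block $B$ between $l_r^0$ and $l_r^0+k_r$ has $|\sum_B\varepsilon_i^2-\sigma^2|B||\le\epsilon|k|$.

Condition on such errors. In (10), the regressors are independent of the fits. By Gaussian tail bounds and Lemma 3, a block $B$ of regime $s$ has sum of squares $R_{rs}|B|+O(\epsilon|k|)$, except with probability $Ce^{-c|k|}$. These probabilities are summable over $\mathbb Z^K$. After increasing $k_0$, with probability at least $1-2\eta$,
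$$S(l^0+k)-S(l^0)=\sum_r\big(D_r^+k_r^++D_r^-k_r^-\big)+O(\epsilon|k|)\qquad\text{for all }k_0\le|k|\le\delta n .$$

Taking $k=\lfloor nx\rfloor$ and using Theorem 1 gives (3). Statement (ii) follows from (3) and Theorem 1. Under the hypotheses of (i), Theorem 1 gives $|\hat l-l^0|\le\delta n$ with probability tending to one. For small $\epsilon$, the last display is positive throughout its range. Hence $\hat l-l^0=O_P(1)$.

*Step 3: limit law.* Fix $k_0$. Let $\tilde L_r$ be the criterion on $I_r^0$ with $k_0$ points removed at each end, and let $\tilde\phi_r$ be its minimizer. For $|k|\le k_0$, each fit on $I$, $D$ or $I_r^0$ has $\tilde L_r$-value at most $\min\tilde L_r+O_P(1)$. By the diameter bound in (6), each is within $o_P(1)$ of $\tilde\phi_r$. This proves (iii).

A row $X_i$ with $i\notin D$ is independent of $\hat\phi_{D,\lambda}-\tilde\phi_r$ and of $\hat\phi_{D,\lambda^0}-\tilde\phi_r$. So we may replace both fits in (10) by $\tilde\phi_r$. By Lemma 4(ii), the remainder is now $o_P(1)$.

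The $\tilde\phi_r$ are independent of one another and of the observations near the breaks. Apply Lemmas 2 and 3 to $\Gamma=\|\cdot-\phi_s^0\|$, and conditionally to $\Gamma=\langle v,\cdot\rangle$ for an independent bounded $v$. Replacing one vector at a time shows that the Gram matrix of the $\tilde\phi_r$ and $\phi_s^0$ has the same limit as that of the $\phi_r^*$ and $\phi_s^0$. Hence
$$\big(S(l^0+k)-S(l^0)\big)_{|k|\le k_0}\ \xrightarrow{\ \mathcal L\ }\ \Big(\sum_rZ^{(r)}_{k_r}\Big)_{|k|\le k_0}.$$

Each increment of a walk is a constant plus a quadratic form in independent atomless variables. The form vanishes only if $\varpi_r=\varpi_{r+1}$ and $U=V$. That would give $D_r^+=-D_r^-$, which is excluded. So the increments have no atoms. Since the drifts are positive, each walk has a unique minimizer almost surely. Together with Step 2, this proves (i). ∎

**Proof of Theorem 3.** *Step 1: a homogeneous segment.* Let $\operatorname{soft}(y;\theta)=\operatorname{sgn}(y)(|y|-\theta)_+$. The optimality condition for (2) reads
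$$\sqrt n\,\phi_k^*=\operatorname{soft}(\sqrt n\,\phi_k^0+\nu\xi_k;\theta),\qquad\nu=\frac{\varrho}{t},\quad\theta=\frac{\lambda}{2t\omega},\quad\omega=1-\frac{\xi'\phi^*}{\sqrt n\,\varrho}.$$
By Lemma 2, $\nu$ and $\theta$ concentrate and stay in a compact subset of $(0,\infty)$.

Let $W=\operatorname{soft}(x_0+\nu Z;\theta)$, with $Z$ standard Gaussian. Let $\langle\cdot\rangle$ denote $d-s$ times the expectation for $x_0=0$, plus $s$ times the expectation for $x_0=x$. By the law of large numbers and Gaussian integration by parts, every limit point solves the familiar LASSO equations (Bayati and Montanari, 2012):
$$t\nu^2=\sigma^2+\langle(W-x_0)^2\rangle,\qquad\lambda=2\theta\big(t-\langle1_{W\ne0}\rangle\big).$$
Put $\alpha=\theta/\nu$. By Lemma 3, the last three arguments of $\Psi$ tend to $(\lambda/2\alpha)^2$, $\langle|W|\rangle$ and $t\nu^2$.

Let $\pi(\alpha)=P(|Z|>\alpha)$ and $m(\alpha)=E\operatorname{soft}(Z;\alpha)^2$. For $s=0$ the equations become
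$$\nu^2(t-dm)=\sigma^2,\qquad2\alpha\nu(t-d\pi)=\lambda. \tag{11}$$
We have $-\alpha m'=2(\pi-m)>0$ and $\pi'=-2\varphi$, where $\varphi$ is the Gaussian density. On the interval $\{\alpha:d\pi(\alpha)<t\}$, the Jacobian of the left sides in $(\nu,\alpha)$ therefore has positive entries. Its determinant is
$$4\nu^2\big[(t-d\pi)^2+2d\alpha\varphi(\alpha)(t-dm)\big]>0 .$$
Eliminating $\nu$ shows that (11) has only one solution.

The same computation gives $\partial\nu/\partial\sigma^2>0$ and $\partial\alpha/\partial\sigma^2<0$. So the prediction error and the residual sum of squares are responsive. The penalized minimum has derivative $t\omega>0$, by the envelope formula for (2).

For small $s$, Lemma 2(iii) places all limit points near the solution of (11). By the implicit function theorem, the limit is unique and differentiable in $s$. Let $\Psi_t(s,x)$ be the corresponding limit of $\Psi$.

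*Step 2: the cost without a break is not flat.* Let $A(x)$, $B(x)$ and $H(x)$ be the differences between $x_0=x$ and $x_0=0$ of $E(W-x_0)^2$, $P(W\ne0)$ and $E|W|$, at the solution $(\nu_t,\theta_t)$ of (11). Then $\partial_s\Psi_t(0,x)$ is a linear combination of $A,B,H$ whose coefficients do not depend on $x$. Since $sA$ enters the equations exactly as $\sigma^2$ does, the coefficient of $A$ is $\mu_t=\partial\Psi_t/\partial\sigma^2\ne0$.

By Stein's risk formula for soft thresholding, $\partial_s\Psi_t(0,x)=E\,k_t(x+\nu_tZ)$, where
$$k_t(y)=\mu_t\min(y^2,\theta_t^2)+b_t1_{|y|>\theta_t}+b_t'(|y|-\theta_t)_++b_t''$$
for some constants $b_t,b_t',b_t''$.

Suppose that $\partial_s(\Psi_u+\Psi_{1-u}-2\Psi_{1/2})(0,x)=0$ for all $x>0$, and hence for all real $x$ by evenness. Gaussian convolution is injective on functions of polynomial growth, so we may remove the smallest of the three variances $\nu_t^2$. The signed sum of the $k_t$ with that variance then agrees almost everywhere with a real-analytic function. It is also piecewise polynomial, even and of at most linear growth, so it is constant. Repeating the argument, the signed sum of the $k_t$ with any given value of $\nu_t$ is constant.

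The first equation in (11) determines $t$ from $(\nu_t,\theta_t)$, so the three pairs are distinct. The second derivative of $k_u$ has different one-sided limits at $\theta_u$, because $\mu_u\ne0$. Any other $k_t$ with $\nu_t=\nu_u$ is a polynomial near $\theta_u$. Their signed sum is then not constant, which is a contradiction.

*Step 3: conclusion.* Choose $x$ for which the derivative is nonzero. For all small $s>0$, we then have $\Psi_u+\Psi_{1-u}\ne2\Psi_{1/2}$. Let $\tau^0$ be the one of $u,1/2$ with the larger total cost.

By Lemmas 2(iii) and 3(ii), the normalized costs change arbitrarily little if we add a jump of norm at most $\Delta_0$ and move the split by at most $cn$, for small $\Delta_0$ and $c$. So, with probability tending to one, the other split has a smaller cost than every split within $cn$ of $l^0$. ∎

**Proof of Theorem 4.** By the Cauchy–Schwarz inequality,
$$\Delta_r^2\ge\frac{\|\delta_r\|_\Sigma^4}{\|\delta_r\|_\Sigma^2+\kappa\|\delta_r\|^2},$$
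which is bounded below. It suffices to argue along subsequences on which (H4) holds, $q_n\to q$, and all the bounded quadratic forms below converge. We first replace $\hat q$ by any deterministic sequence tending to $q$.

*Step 1: the function $\mathcal S$.* With $\omega=1-\xi'\phi^*/(\sqrt n\varrho)$ and $\mu=\lambda/(t\omega)$, the optimality condition for (2) gives
$$\phi^*=(\Sigma+\mu)^{-1}\Big(\Sigma\bar\phi+\frac{\varrho}{t}\,\frac{\xi}{\sqrt n}\Big).$$
By Lemma 2, $\mu$ concentrates in a compact subset of $(0,\infty)$. The forms $\xi'(\Sigma+\mu)^{-1}\xi/n$ and $\xi'(\Sigma+\mu)^{-1}\Sigma\bar\phi/\sqrt n$ have variance $O(1/n)$ for fixed $\mu$, and are $O_P(1)$-Lipschitz in $\mu$. Substituting $\phi^*$ in the definition of $\omega$ gives
$$\lambda/\mu+n^{-1}\operatorname{tr}\Sigma(\Sigma+\mu)^{-1}=t+o_P(1).$$
The left side is uniformly strictly decreasing in $\mu$ on compact sets. For $\lambda=\kappa(t-q)$, it tends to $t$ at $\mu=\kappa$. Hence $\mu\to\kappa$ and $\omega\to1-q/t=1/w(t)$.

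Let $Q(\phi)=\varrho(\phi)^2+t\kappa\|\phi\|^2$. Expanding $Q$ around its minimizer $(\Sigma+\kappa)^{-1}\Sigma\bar\phi$ gives
$$Q(\phi^*)=\min Q+\varrho(\phi^*)^2q/t+o_P(1).$$
It follows that $\min\mathcal A=\omega^2\varrho^2+\lambda\|\phi^*\|^2=\omega\min Q+o_P(1)$.

Put $\psi_r=(\Sigma+\kappa)^{-1}\Sigma\phi_r^0$. There are constants $\mathcal R_r$ such that
$$w(t)f(a,\lambda(t))=\sum_ra_r\mathcal R_r+\lim\min_\psi\sum_ra_r\|\psi-\psi_r\|^2_{\Sigma+\kappa}. \tag{12}$$
Summed over the segments, the first term does not depend on the segmentation. The second is zero on pure segments and positive on mixed ones, since $\|\psi_{r+1}-\psi_r\|_{\Sigma+\kappa}^2=\Delta_r^2$. For two regimes it equals $a_ra_{r+1}\lim\Delta_r^2/(a_r+a_{r+1})$. So $\tau^0$ is the unique minimizer with $K$ breaks, and (3) gives $D_r^\pm=\lim\Delta_r^2$. Theorem 2 yields (i).

With fewer than $K$ breaks, some $\tau_r^0$ is at distance at least $t_*/2$ from all of them. By (12), $\mathcal S$ then exceeds $\mathcal S(\tau^0)$ by at least $t_*\lim\Delta_r^2/4>bK$. With more than $K$ breaks, $\mathcal S\ge\mathcal S(\tau^0)$. Theorem 1 yields (ii).

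*Step 2: the estimate $\hat q$.* Put $T(\lambda)=\operatorname{tr}(\mathbf X\mathbf X'+n\lambda)^{-1}$ and $\lambda_n=\kappa(1-q_n)$. Apply Lemma 3 and Step 1 to artificial responses $h\sim\mathcal N(0,\mathrm{Id}_n)$, with $t=1$ and zero coefficients. This gives
$$\lambda_n\,h'(\mathbf X\mathbf X'+n\lambda_n)^{-1}h\to1-q .$$
The conditional variance given $\mathbf X$ is $O(1/n)$, so $T(\lambda_n)\to1/\kappa$ in probability. By the Cauchy–Schwarz inequality, $1/T$ has derivative at least one. Hence $\hat q\to q$ in probability.

Replacing one row of $\mathbf X$ changes $T(\lambda)$ by at most $2/(n\lambda)$. By the bounded differences inequality, $T-ET=O_P(n^{-1/3})$ uniformly over the grid points in a compact subset of $(0,\infty)$. Near the level $1/\kappa$, consecutive grid values of $T$ differ by at least $cn^{-1/4}$. So, with probability tending to one, $\hat q$ takes one of three deterministic values, each tending to $q$.

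Step 1 applies to each of these values. By (6), the three fits $\tilde\phi_r$ differ by $o_P(1)$, so the three local expansions in the proof of Theorem 2 agree up to $o_P(1)$. The conclusions therefore hold for $\hat q$. ∎
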